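# The Sample Complexity of Hypothesis Testing with Bounded Quantum Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

How many samples does it take to tell two sources apart, if everything carried from one sample to the next must fit in a $d$-dimensional quantum register? A single qubit is known to suffice for two pure states, and for two coins at constant error. We determine the cost of reaching error $\delta=e^{-k}$.

**Memory barrier** (Theorem 1). We prove a lower bound for every pair of quantum states and every $d$. For any two states with the same support, including two biased coins, the error after $n$ samples is at least $\exp(-O(\sqrt{nd}))$. No fixed number of qubits gives exponential decay.

**Tight law** (Theorems 2 and 3). For every pair of distributions at total variation distance at most $1/2$, the sample complexity is, up to universal constants,
$$\inf_{u\in\mathbb R}\ \frac{k}{\gamma(u)}\max\Big\{1,\frac{k}{d(1+|u|)}\Big\},$$
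where $\gamma(u)$ is a skewed Le Cam divergence. For coins of bias $\pm\varepsilon$ this is $\varepsilon^{-2}(k+k^2/d)$. **Scope:** the matching upper bound needs $d\ge\max\{24,8\log^*k\}$. For general noncommuting states we prove the same upper bound, and the lower bound with $d^2$ in place of $d$.

**Coherence separation** (Proposition 1). Under a memory bound, interacting coherently with quantum samples can save an unbounded factor over measuring them one at a time. With unlimited memory the saving is only a constant factor.

## 1 Introduction

Deciding between two known sources is the subproblem behind many lower bounds in learning theory. With unlimited memory, its sample complexity is proportional to $\log(1/\delta)$ for both classical and quantum data [8]. We ask what replaces this law when the learner has only a few qubits.

Two results suggest that a few qubits might be enough. Aaronson and Drucker [1] showed that a two-level quantum automaton detects an arbitrarily small known bias in a coin. Blume-Kohout, Croke and Zwolak [4] showed that one qubit of memory discriminates $n$ copies of two pure states with the optimal, exponentially small, error. These results leave open the high-confidence regime for mixed states, and already for coins. As far as we know, it had not been ruled out that a constant number of qubits achieves the unconstrained sample complexity for every pair.

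**What quantum memory saves.** The memory needed for optimal sample complexity does not grow as the sources approach each other. It does grow with the confidence. For coins, $\log_2\ln(1/\delta)\pm O(1)$ qubits are necessary and sufficient. Below that point, and down to dimension $O(\log^*(1/\delta))$, the number of samples is inversely proportional to the dimension.

### 1.1 Contributions

**Core results:**

1. **Memory barrier** (Theorem 1). The lower bound allows arbitrary time-dependent channels, unlimited workspace within a step, and quantum samples.
2. **Coherent construction** (Theorem 2). A one-qubit detector with a very small false-alarm rate exists for every pair of states. Classical amplification turns it into a tester.
3. **Tight law** (Theorem 3). The bounds match for classical distributions. They also match for well-conditioned states (Corollary 1), and for each fixed pair with equal supports up to constants depending on the pair (Corollary 2).

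**Supporting results:**

4. **Coherence separation** (Proposition 1). Measuring each sample first can cost an unbounded factor, even with adaptive measurements and a quantum memory.
5. **One qubit** (Proposition 2). With $d=2$, coins need $\Theta(1/(\varepsilon^2\delta))$ samples.

**Where the new work lies.** We describe the two possible memory states by a rational function whose degree is bounded in terms of $d$. A Bernstein inequality then limits how fast the integral of its logarithm can change. This argument and the detector of Lemma 3 are the new ingredients.

### 1.2 Related Work

Testing with finite classical memory goes back to Cover [9] and Hellman and Cover [12]; see [3] for a survey. Tay, Tsitsiklis and Win [19] proved that the error decays subexponentially with one classical bit and time-dependent updates. Braverman, Garg and Zamir [7] showed that classical machines using $\varepsilon^{-3+\Omega(1)}$ coin flips need $\mathrm{poly}(1/\varepsilon)$ states, even at constant error. Classical memory therefore obeys a different law from the one proved here.

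For quantum automata, Kindler and O'Donnell [13] showed that no fixed automaton detects every nonzero bias. In our problem the two sources are known and the machine may depend on them. Much recent work on limited quantum memory, such as [2], leaves classical memory free. We count both kinds.

**Borrowed tools.** The divergence $\gamma$ appears in Györfi and Vajda [11]. Its two quantum versions are instances of Petz's quasi-entropies [18], expressed through the distributions of Nussbaum and Szkoła [17], and of Matsumoto's maximal divergences [15]. Our proof of their monotonicity is the standard variational one, as in Kosaki [14]. The Bernstein inequality is from Borwein and Erdélyi [6]. Quadratic-cost amplification goes back to Moore and Shannon [16]; see also Boppana [5]. Transferring a weak signal from many copies into one mode is familiar from quantum local asymptotic normality [10].

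## 2 Problem Setup

**Notation.**

| Symbol | Meaning |
|---|---|
| $\rho\ne\sigma$ | Known states on a finite-dimensional space $\mathcal H$ |
| $d\ge2$ | Dimension of the memory |
| $\delta,\ k$ | Error $\delta\in(0,1/8]$, and $k=\ln(1/\delta)$ |
| $n^*(d,\delta)$ | Optimal number of samples |
| $\gamma,\ \hat\gamma$ | Spectral and preparation profiles (§2.3) |
| $\ln^{(j)}$ | The $j$-fold iterate of $x\mapsto\max\{1,\ln x\}$ |
| $\log^*k$ | Least $j$ with $\ln^{(j)}k=1$ |
| $d_0(k)$ | $\max\{24,\,8\log^*k\}$ |

Implied constants are universal unless a subscript says otherwise. In particular, they do not depend on $\dim\mathcal H$. Classical distributions are the case of commuting $\rho,\sigma$.

### 2.1 Tester Model

A **tester of dimension $d$** starts with a fixed state on $\mathbb C^d$. At time $t=1,\dots,n$ it receives a fresh copy of the source and applies a channel $\Lambda_t$ from $\mathbb C^d\otimes\mathcal H$ to $\mathbb C^d$. At the end it measures the memory and accepts or rejects.

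A *false alarm* is acceptance under $\rho$, and a *miss* is rejection under $\sigma$. The tester has *error $\delta$* if both have probability at most $\delta$. The least $n$ for which this is possible is $n^*(d,\delta)$.

### 2.2 Classical Profiles

Let $p,q$ be distributions on a finite set. Points with $p_s=q_s=0$ are omitted from all sums. The **profile** of the pair is
$$\gamma_{p,q}(x)=\sum_s\frac{(p_s-q_s)^2}{(1+e^x)p_s+(1+e^{-x})q_s},\qquad x\in\mathbb R,$$
and its **overlap** is $R_{p,q}=1-\gamma_{p,q}$. The value $\gamma_{p,q}(0)$ is the Le Cam divergence, which is at most the total variation distance.

Put $w=1/(1+e^{-x})$, and put $\ell_s=\ln(q_s/p_s)$ when $p_sq_s>0$. The identity
$$(wp_s+(1-w)q_s)((1-w)p_s+wq_s)=p_sq_s+w(1-w)(p_s-q_s)^2$$
gives
$$R_{p,q}(x)=\sum_s\frac{p_sq_s}{wp_s+(1-w)q_s}=(1+e^x)\sum_{s:\,p_sq_s>0}\frac{q_s}{e^x+e^{\ell_s}}.\tag{1}$$
Comparing denominators with $p_s+q_s$ shows that
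$$\gamma_{p,q}(x)\le2\gamma_{p,q}(0),\qquad R_{p,q}(x)\ge R_{p,q}(0)/2.\tag{2}$$
For a second pair $(P,Q)$, substitution in (1) gives the product rule
$$R_{p\otimes P,\,q\otimes Q}(x)=\sum_{s:\,p_sq_s>0}\frac{p_sq_s}{wp_s+(1-w)q_s}\,\big(1-\gamma_{P,Q}(x-\ell_s)\big).\tag{3}$$

### 2.3 Quantum Profiles

We attach two classical pairs to states $\rho,\sigma$ on a space of dimension $D$.

**Spectral model.** Take orthonormal eigenbases, with $\rho=\sum_i\alpha_i|e_i\rangle\langle e_i|$ and $\sigma=\sum_j\beta_j|f_j\rangle\langle f_j|$. Set
$$P_{ij}=\alpha_i|\langle f_j|e_i\rangle|^2,\qquad Q_{ij}=\beta_j|\langle f_j|e_i\rangle|^2.$$
This pair has at most $D^2$ points. We write $\gamma$ for its profile.

**Preparation model.** Write $\rho=\sum_sp_s|\phi_s\rangle\langle\phi_s|$ and $\sigma=\sum_sq_s|\phi_s\rangle\langle\phi_s|$, with linearly independent unit vectors $\phi_s$. To find such vectors, put $\omega=\rho+\sigma$, diagonalize $\omega^{-1/2}\rho\,\omega^{-1/2}$ on the support of $\omega$, apply $\omega^{1/2}$ to the eigenvectors, and normalize. The pair $(p,q)$ has at most $D$ points. We write $\hat\gamma$ for its profile.

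**Lemma 1.** *For either model:*

1. *The profile depends only on $\rho,\sigma$. For commuting states it is the classical profile.*
2. *The product of models of two pairs is a model of their tensor product.*
3. *Applying a channel to both states cannot decrease the overlap at any $x$.*

These facts are known. Appendix A.1 gives a short proof.

**Definition.** For a positive function $\gamma$, let
$$\Psi_\gamma(N,k)=\inf_{u\in\mathbb R}\ \frac{k}{\gamma(u)}\max\Big\{1,\frac{k}{N(1+|u|)}\Big\}.$$

## 3 The Memory Barrier

### 3.1 An Inequality for Rational Functions (Lemma 2)

The degree of a rational function is the larger of the degrees of its numerator and denominator.

**Lemma 2.** *Let $f$ be a real rational function of degree at most $2N$ with no pole in $(0,\infty)$. Let $S$ be a nonempty set of at most $N$ reals, and let $v,k>0$. If*
$$f(e^x)\le v\Big(1+\frac{k}{N(1+\operatorname{dist}(x,S))}\Big)\quad\text{for all }x\in\mathbb R,$$
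*then $\int_{-k}^kf(e^x)\,dx\le400\,vk$.*

Integrating the hypothesis directly would lose a factor of order $\log(k/N)$ when $N\ll k$. The degree bound removes this loss. The proof is in Appendix A.2.

### 3.2 The Lower Bound (Theorem 1)

**Theorem 1 (Memory Barrier).** *For all $\rho\neq\sigma$, $d\ge2$ and $\delta\le1/8$,*
$$n^*(d,\delta)\ \ge\ \frac1{7200}\max\Big\{(1-\hat\gamma(0))\,\Psi_{\hat\gamma}(d,k),\ \ (1-\gamma(0))\,\Psi_\gamma(d^2,k)\Big\}.$$

*Proof.* Fix one of the two models. Put $(\Gamma,N)=(\hat\gamma,d)$ for the preparation model and $(\Gamma,N)=(\gamma,d^2)$ for the spectral model. Let $b=(1-\Gamma(0))/2$. We may assume $b>0$. By (2), $\Gamma\le1-b$ everywhere.

Consider a tester with $n$ samples and error $\delta$. Let $R_t$ be the overlap of the two possible memory states at time $t$. Their model has at most $N$ points. Let $S_t$ be the set of its finite log-likelihood ratios $\ell_s$. Initially $R_0\equiv1$.

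**Step 1 (One sample).** Lemma 1 and the product rule (3) give
$$R_t(x)\ \ge\ R_{t-1}(x)\Big(1-\max_{\ell\in S_{t-1}}\Gamma(x-\ell)\Big).\tag{4}$$
By induction, $R_t>0$ and $S_t$ is nonempty for every $t$.

**Step 2 (The potential grows slowly).** Define
$$\Phi_t=\int_{-k}^k\ln\frac1{R_t(x)}\,dx,\qquad V=\frac{k}{\Psi_\Gamma(N,k)}.$$
By the definition of $\Psi_\Gamma$, every $u$ satisfies $\Gamma(u)\le V\big(1+k/(N(1+|u|))\big)$. With (4), this yields
$$F(x):=\frac{R_{t-1}(x)}{R_t(x)}-1\ \le\ \frac Vb\Big(1+\frac{k}{N(1+\operatorname{dist}(x,S_{t-1}))}\Big).$$
The factors $1+e^x$ in (1) cancel in the ratio, so $F$ is a rational function of $e^x$ of degree at most $2N$. Lemma 2 gives
$$\Phi_t-\Phi_{t-1}=\int_{-k}^k\ln(1+F)\ \le\ \int_{-k}^kF\ \le\ \frac{400\,kV}{b}.$$

**Step 3 (The potential ends large).** Let $\alpha,\beta\le\delta$ be the false-alarm and miss probabilities. The final measurement is a channel whose outputs are the distributions $(1-\alpha,\alpha)$ and $(\beta,1-\beta)$. By Lemma 1 and (1),
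$$R_n(x)\le\frac\beta w+\frac\alpha{1-w}\le4\delta e^{|x|}.\tag{5}$$
Also $R_n\le1$ and $k\ge\ln8$. Hence
$$\Phi_n\ge\int_{-k}^k(k-\ln4-|x|)_+\,dx=(k-\ln4)^2\ge k^2/9.$$
Since $\Phi_0=0$, Step 2 gives $n\ge bk/(3600V)=b\,\Psi_\Gamma(N,k)/3600$. ∎

**Remark (Shared randomness).** Step 3 needs only $\alpha+\beta\le2\delta$. The theorem therefore also holds for testers with a free read-only random tape, since one can fix the best tape.

## 4 The Coherent Construction

### 4.1 Statement (Theorem 2)

**Theorem 2 (Achievability).** *Let $\rho\ne\sigma$ and $\delta\le1/8$.*

1. *If $d\ge d_0(k)$, then $n^*(d,\delta)=O(\Psi_\gamma(d,k))$.*
2. *For every integer $j\ge1$, $\ n^*(4j+11,\delta)=O\big(k^2\ln^{(j)}(k)/\gamma(0)\big)$.*

### 4.2 Construction: A One-Qubit Detector

In general no measurement of a copy produces the spectral model. The next lemma shows that one qubit can nevertheless make use of its profile.

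**Lemma 3.** *Let $u\ge0$ and $0<\theta\le1/36$. There is a tester of dimension $2$, using at most $1/(\theta\gamma(u))$ samples, that accepts $\rho$ with probability at most $\theta e^{-u}$ and accepts $\sigma$ with probability at least $c_0=10^{-5}$.*

*Proof.* **Step 1 (A score operator).** On the spectral model $(P,Q)$, let
$$g_0=\frac{Q-P}{(1+e^u)P+(1+e^{-u})Q},$$
with $g_0=0$ where $P=Q=0$. Then
$$\mathbb E_Qg_0-\mathbb E_Pg_0=\gamma(u)=(1+e^u)\,\mathbb E_Pg_0^2+(1+e^{-u})\,\mathbb E_Qg_0^2.$$
Put $g=\theta(g_0-\mathbb E_Pg_0)$ and $m=\theta\gamma(u)\le1/36$. Then $\mathbb E_Pg=0$, $\mathbb E_Qg=m$ and $\mathbb E_Pg^2\le\theta e^{-u}m$. Also $\mathbb E_Qg^2\le\theta^2\gamma(u)+m^2\le m$.

Define $A=\sum_{i,j}g_{ij}\langle f_j|e_i\rangle\,|f_j\rangle\langle e_i|$. The four expectations above are, in order,
$$\operatorname{Tr}\rho A=0,\qquad\operatorname{Tr}\sigma A=m,\qquad\operatorname{Tr}\rho A^*A\le\theta e^{-u}m,\qquad\operatorname{Tr}\sigma AA^*\le m.\tag{6}$$

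**Step 2 (A unitary interaction).** Let
$$K_0=(I+A^*A)^{-1/2},\qquad K_1=(I+AA^*)^{-1/2},\qquad B=AK_0=K_1A.$$
Then $B^*B=I-K_0^2\preceq A^*A$, $\ BB^*=I-K_1^2\preceq AA^*$, and $BK_0=K_1B$. It follows that
$$U=\begin{pmatrix}K_0&-B^*\\B&K_1\end{pmatrix}$$
is unitary on $\mathbb C^2\otimes\mathcal H$. The tester will use $L=\lfloor1/(36m)\rfloor$ samples, so $1/72\le Lm\le1/36$.

Suppose first that $\operatorname{Tr}\sigma B^*B\ge m/4$. Measure $\{B^*B,\,I-B^*B\}$ on each copy, and accept if the first outcome ever occurs. This needs one bit of memory. It accepts $\rho$ with probability at most $Lm\,\theta e^{-u}$, and $\sigma$ with probability at least $1-e^{-1/288}\ge c_0$.

From now on assume $\operatorname{Tr}\sigma B^*B<m/4$. Start the memory in $|0\rangle$. Apply $U$ to the memory and each new copy, and discard the copy. At the end, measure the memory and accept on $|1\rangle$.

**Step 3 (False alarms).** The second block row of $U$ is $W=K_1\,(A\ \ I)$. Since $K_1^2\preceq I$,
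$$W^*W\preceq\begin{pmatrix}A^*A&A^*\\A&I\end{pmatrix}.$$
If the memory is in state $\tau$, the probability of $|1\rangle$ after one more copy of $\rho$ is $\operatorname{Tr}[(\tau\otimes\rho)W^*W]$. In the displayed bound the off-diagonal blocks contribute nothing, because $\operatorname{Tr}\rho A=0$. So this probability is at most $\tau_{11}+\theta e^{-u}m$. After $L$ steps it is at most $\theta e^{-u}$.

**Step 4 (Detection).** Purify each copy of $\sigma$ by a unit vector $\xi$. The amplitude of $|1\rangle\otimes\xi^{\otimes L}$ in the final joint state is $\langle1|(I+E)^L|0\rangle$, where
$$I+E=\langle\xi|U|\xi\rangle=\begin{pmatrix}\operatorname{Tr}\sigma K_0&-\bar z\\z&\operatorname{Tr}\sigma K_1\end{pmatrix},\qquad z=\operatorname{Tr}\sigma B.$$
We have $0\preceq I-K_0\preceq B^*B$ and $0\preceq I-K_1\preceq AA^*$. Both diagonal entries of $E$ therefore have modulus at most $m$. By Cauchy–Schwarz and (6),
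$$|z-m|=|\langle A^*\xi,(I-K_0)\xi\rangle|\le\sqrt{\operatorname{Tr}\sigma AA^*\cdot\operatorname{Tr}\sigma B^*B}\le m/2.$$
Thus $|z|\ge m/2$ and $\|E\|\le3m$. The binomial expansion gives
$$\|(I+E)^L-I-LE\|\le e^{3Lm}-1-3Lm\le9(Lm)^2.$$
The amplitude therefore has modulus at least $Lm/2-9(Lm)^2\ge Lm/4\ge1/288$. The tester accepts with probability at least $288^{-2}\ge c_0$. ∎

### 4.3 Amplification

The AND or the OR of any number of successive independent runs of a tester costs **one extra dimension**. Use the memory $\mathbb C^d\oplus\mathbb C$, with the second summand absorbing. At the end of each run, measure its result. Enter the absorbing state if that result determines the AND or OR, and otherwise restart in $\mathbb C^d$. The channels depend on $t$, so the runs need not be counted.

**Lemma 4.** *For every real $u$ and every $a\ge1$, there is a tester of dimension $3$ with error $e^{-a}$ that uses $O\big(a\max\{1,e^{2a-|u|}\}/\gamma(u)\big)$ samples.*

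*Proof.* Exchanging $\rho$ and $\sigma$ replaces $\gamma(u)$ by $\gamma(-u)$, so assume $u\ge0$. Apply Lemma 3 with $\theta=\min\{1/36,\ c_0e^{u-2a}/2\}$, and take the OR of $T=\lceil a/c_0\rceil\le2a/c_0$ runs. The miss probability is at most $(1-c_0)^T\le e^{-a}$. The false-alarm probability is at most $T\theta e^{-u}\le ae^{-2a}\le e^{-a}$. The number of samples is at most $T/(\theta\gamma(u))$. ∎

**Lemma 5.** *Suppose a tester has dimension $D$, uses $n$ samples, and has error $e^{-a}$, where $100\le a<k$. If $\ln^{(J)}k\le a$, there is a tester of dimension $D+4J$ with error $e^{-k}$ that uses at most $8nk^2/a^2$ samples.*

The proof alternates AND and OR, and is in Appendix A.3.

*Proof of Theorem 2.* For part 1, fix $u$ and put $a=100+|u|/2$. If $k\le a$, Lemma 4 with exponent $k$ uses $O(k/\gamma(u))$ samples, as required.

Otherwise Lemma 4 gives error $e^{-a}$ with $O(a/\gamma(u))$ samples. Let
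$$r=\min\{\lfloor d/12\rfloor,\ \lceil2k/a\rceil\}\ge2,$$
and take the majority of $2r-1$ runs. Counting acceptances up to $r$ needs dimension $3(r+1)\le d/2$. The error is at most $4^re^{-ar}\le e^{-a_1}$, where $a_1=ar/2\ge100$. The number of samples is $O(a_1/\gamma(u))$.

If $r=\lceil2k/a\rceil$, then $k\le a_1\le2k$ and we are done. If not, then $a_1<k$ and $a_1=\Theta(d(1+|u|))$. Apply Lemma 5 with $J=\log^*k$. It adds at most $d/2$ dimensions, and the number of samples becomes
$$O\Big(\frac{k^2}{a_1\gamma(u)}\Big)=O\Big(\frac{k^2}{d(1+|u|)\gamma(u)}\Big).$$
Taking the infimum over $u$ proves part 1.

For part 2, apply Lemma 4 with $u=0$ and $a=\max\{100,\ln^{(j+2)}k\}$. If $k\le100$, this already suffices. Otherwise $a<k$, and we apply Lemma 5 with $J=j+2$. The dimension is $4j+11$. The sample bound follows from $e^{2a}=O(\ln^{(j)}k)$. ∎

## 5 The Coherence Separation (Proposition 1)

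Call a tester **measure-first** if each step has the following form. It applies a quantum instrument to the memory. The outcome $j$ selects a measurement of the new copy, which returns a result $y$. The pair $(j,y)$ then selects a channel from the instrument's output to $\mathbb C^d$.

With unlimited memory, one fixed single-copy measurement already achieves the optimal sample complexity up to constants [8]. With bounded memory this fails, even for adaptive measurements.

**Proposition 1.** *For $0<\eta\le1/64$, let $|\psi\rangle=\sqrt{1-\eta}\,|0\rangle+\sqrt\eta\,|1\rangle$ and*
$$\rho=\eta I+(1-2\eta)|0\rangle\langle0|,\qquad\sigma=\eta I+(1-2\eta)|\psi\rangle\langle\psi|.$$

1. *Every measure-first tester of dimension $d$ and error $\delta$ uses $\Omega\big(k^2/(d\eta)\big)$ samples.*
2. *If $d\ge d_0(k)$ and $k\ge d\ln(1/\eta)$, then $n^*(d,\delta)=O\big(k^2/(d\eta\ln(1/\eta))\big)$.*

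*Proof.* (1) For a unit vector $e$ with first coordinate $e_0$,
$$\langle e|\rho-\sigma|e\rangle^2\le(\eta+2\sqrt\eta\,|e_0|)^2\le16\eta\,(\eta+|e_0|^2/2)\le16\eta\,\langle e|\rho|e\rangle.$$
The elements of a rank-one qubit measurement have total trace $2$. Its outcome distributions therefore satisfy $\sum(P-Q)^2/P\le32\eta$. A reflection exchanges $\rho$ and $\sigma$, so also $\sum(P-Q)^2/Q\le32\eta$. Every measurement is a coarsening of a rank-one measurement. Hence every measured pair has profile at most $\Gamma(u):=32\eta e^{-|u|}\le1/2$.

Let $(p,q)$ be the preparation model of the memory before a step, and let $\nu(j|s)$ be the probability of instrument outcome $j$ on $\phi_s$. The next two memory states are the images, under a single channel, of the classical pair
$$\big(p_s\,\nu(j|s)\,P_j(y),\ \ q_s\,\nu(j|s)\,Q_j(y)\big).$$
The computation in (3), applied for each $(s,j)$, and Lemma 1 give (4) with this $\Gamma$. Steps 2 and 3 of Theorem 1 now apply with $N=d$ and $b=1/2$. Finally, $\Psi_\Gamma(d,k)\ge k^2/(32d\eta)$.

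(2) The eigenvectors $|1\rangle$ of $\rho$ and $|\psi\rangle$ of $\sigma$ give a point of the spectral model with $P=\eta^2$ and $Q=\eta(1-\eta)$. At $u=\ln((1-\eta)/\eta)$, this point contributes $\eta(1-2\eta)^2/2\ge\eta/4$ to $\gamma(u)$. Since $1+u\ge\ln(1/\eta)$, Theorem 2 gives the claim. ∎

## 6 Finite-Sample Analysis

### 6.1 The Tight Law (Theorem 3)

**Theorem 3.** *Let $\rho\ne\sigma$ satisfy $\gamma(0)\le1/2$. Let $\delta\le1/8$ and $d\ge d_0(k)$. If $\rho$ and $\sigma$ commute, then*
$$\boxed{\,n^*(d,\delta)=\Theta\Big(\inf_{u\in\mathbb R}\ \frac{k}{\gamma(u)}\max\Big\{1,\frac k{d(1+|u|)}\Big\}\Big).\,}$$
*In general, $\Omega(\Psi_\gamma(d^2,k))\le n^*(d,\delta)\le O(\Psi_\gamma(d,k))$.*

*Proof.* Combine Theorems 1 and 2. For commuting states, $\hat\gamma=\gamma$ by Lemma 1. ∎

For $d\ge k$, inequality (2) reduces both bounds to the unconstrained value $\Theta(k/\gamma(0))$. For smaller $d$, the variable $u$ selects a scale of log-likelihood ratio. Rare, strong evidence is useful because a single stored outcome then records about $|u|$ nats.

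### 6.2 Explicit Rates

**Corollary 1 (Well-Conditioned States).** *Suppose all eigenvalues of $\rho$ and $\sigma$ lie in an interval $[\mu,\kappa\mu]$ with $\mu>0$. For $d\ge d_0(k)$,*
$$n^*(d,\delta)=\Theta_\kappa\Big(\frac{k+k^2/d}{\dim\mathcal H\cdot\|\rho-\sigma\|_F^2}\Big).$$
*In particular, coins with heads probabilities $\frac12\pm\varepsilon$, where $0<\varepsilon\le\frac14$, have $n^*(d,\delta)=\Theta(\varepsilon^{-2}(k+k^2/d))$. The lower bounds hold for every $d$.*

*Proof.* Substituting the two models into the definition of the profile gives
$$\frac{\gamma(x)}{w(1-w)}=\sum_{i,j}\frac{|\langle f_j|\rho-\sigma|e_i\rangle|^2}{w\alpha_i+(1-w)\beta_j},\qquad\frac{\hat\gamma(x)}{w(1-w)}=\operatorname{Tr}\big[(\rho-\sigma)^2(w\rho+(1-w)\sigma)^{-1}\big].$$
Since $\mu\le1/\dim\mathcal H\le\kappa\mu$, both profiles are $\Theta_\kappa(e^{-|x|}\dim\mathcal H\,\|\rho-\sigma\|_F^2)$. Moreover, $\rho\preceq\kappa\sigma$ implies $p_s\le\kappa q_s$ in the preparation model, so $1-\hat\gamma(0)\ge2/(1+\kappa)$. Apply Theorems 1 and 2, using $e^{|u|}\ge1+|u|$. ∎

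**Corollary 2 (Support Dichotomy).** *Fix $\rho\ne\sigma$.*

1. *If their supports differ, one classical bit achieves error $e^{-\Omega_{\rho,\sigma}(n)}$.*
2. *If their supports agree, then $n^*(d,\delta)=\Omega_{\rho,\sigma}(k+k^2/d)$ for all $d$, with a matching upper bound for $d\ge d_0(k)$. For each fixed $d\ge15$, the optimal error is $\exp(-n^{1/2+o(1)})$.*

*Proof.* (1) One state has positive weight outside the support of the other. Measure the projection onto that support, and remember whether any copy falls outside it.

(2) Every point of the preparation model has $p_s,q_s>0$. Hence $\hat\gamma(0)<1$ and $\hat\gamma(u)=O_{\rho,\sigma}(e^{-|u|})$, and Theorem 1 gives the lower bound. The upper bounds are Theorem 2, with $u=0$ in part 1 and $j=1$ in part 2. ∎

### 6.3 A Single Qubit (Proposition 2)

Some lower limit on $d$ is necessary in Theorem 3, because one qubit behaves differently.

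**Proposition 2.** *For the coins of Corollary 1 and $\delta\le1/8$, $\ n^*(2,\delta)=\Theta(1/(\varepsilon^2\delta))$.*

*Proof.* The upper bound uses the rotation idea of [1]. Start in $|0\rangle$, and on seeing $X_t\in\{0,1\}$ rotate by the angle $(X_t-\frac12+\varepsilon)\,\pi/(4\varepsilon n)$. The total angle has mean $0$ or $\pi/2$, and variance at most $\pi^2/(64\varepsilon^2n)$. Since $\sin^2y\le y^2$, this variance bounds the error of a measurement in the standard basis.

For the lower bound, write the preparation model of the memory at time $t$ as $(1-\alpha,\alpha)$ and $(\beta,1-\beta)$, with the points ordered so that $\alpha+\beta\le1$. Every finite log-likelihood ratio $\ell$ satisfies
$$e^{-|\ell|}\le\alpha+\beta=\sum_s\min\{p_s,q_s\}\le R_t(0).$$
The coins have $\gamma(u)\le32\varepsilon^2/(2+2\cosh u)\le\min\{1/2,\ 32\varepsilon^2e^{-|u|}\}$. So (4) gives
$$1/R_{t+1}(0)\le1/R_t(0)+64\varepsilon^2.$$
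By (5), $1/(4\delta)\le1+64\varepsilon^2n$. Hence $n\ge1/(512\varepsilon^2\delta)$. ∎

## 7 Summary of Bounds

For coins of bias $\pm\varepsilon$ and error $e^{-k}$:

| Memory dimension | Samples | Source |
|---|---|---|
| $d=2$ | $\Theta(e^k/\varepsilon^2)$ | Proposition 2 |
| $d=4j+11$, with $j\ge1$ fixed | $\Omega_j(k^2/\varepsilon^2)$ and $O(k^2\ln^{(j)}(k)/\varepsilon^2)$ | Theorems 1 and 2 |
| $d_0(k)\le d\le k$ | $\Theta(k^2/(d\varepsilon^2))$ | Corollary 1 |
| $d\ge\max\{d_0(k),k\}$ | $\Theta(k/\varepsilon^2)$ | Corollary 1 |

## 8 Discussion

### 8.1 Implications for Learning

A learner that estimates a Bernoulli mean with error below $\varepsilon$ distinguishes the two coins. So does an agnostic learner with excess error below $2\varepsilon$, for any class containing two classifiers that disagree at some point. With a $d$-dimensional quantum memory, each needs $\Omega(\log^2(1/\delta)/(d\varepsilon^2))$ samples.

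Corollary 2 also shows that the pure-state result of [4] is unstable. Any positive amount of depolarizing noise gives both states full support. The error exponent of every bounded memory is then zero.

### 8.2 Limits of the Results

1. **General noncommuting pairs.** Uniformly over pairs, Theorem 3 leaves a gap between $d$ and $d^2$. This is a factor of two in the number of qubits, and we have not closed it.
2. **Very small memories.** For $2<d<d_0(k)$ the lower bound holds, but we do not match it up to a constant.
3. **Almost orthogonal sources.** The lower bound carries the factor $1-\gamma(0)$, so it is not uniformly tight when one sample nearly decides the problem.
4. **Other resources.** The clock and the workspace within a step are free. This strengthens the lower bounds, but the upper bounds rely on it. The constants are large and have not been optimized.

## 9 Conclusion

Above a $\log^*$ threshold, one divergence profile determines the sample complexity of testing two distributions with a $d$-dimensional quantum memory. The same profile determines the number of qubits needed for general quantum sources to within a factor of two. A bounded quantum memory gives exponentially small error exactly when the two sources have different supports. Otherwise the logarithm of the inverse error grows at most as $\sqrt{nd}$.

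## Appendix A: Proof Details

### A.1 Properties of the Profiles (Lemma 1)

Let $R$ and $\hat R$ be the overlaps of the spectral and preparation models. We claim that
$$w(1-w)R(x)=\min_A\big\{w\operatorname{Tr}\rho A^*A+(1-w)\operatorname{Tr}\sigma(I-A)(I-A)^*\big\},$$
$$w(1-w)\hat R(x)=\min_A\big\{w\operatorname{Tr}\rho A^*A+(1-w)\operatorname{Tr}\sigma(I-A)^*(I-A)\big\},$$
where $A$ ranges over all operators. Both follow from
$$\min_z\{a\|z\|^2+b\|y-z\|^2\}=\frac{ab}{a+b}\|y\|^2,$$
with the right side read as $0$ when $a=b=0$.

With $A_{ji}=\langle f_j|A|e_i\rangle$, the first objective is
$$\sum_{i,j}\big(w\alpha_i|A_{ji}|^2+(1-w)\beta_j|\langle f_j|e_i\rangle-A_{ji}|^2\big),$$
and the entries can be optimized separately. The second objective is
$$\sum_s\big(wp_s\|A\phi_s\|^2+(1-w)q_s\|\phi_s-A\phi_s\|^2\big).$$
Here the vectors $A\phi_s$ can be optimized separately, because the $\phi_s$ are linearly independent. This proves the claim, and shows that the profiles do not depend on the choices made.

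For commuting states, use a common eigenbasis in both models. For tensor products, note that products of eigenbases are eigenbases, and products of linearly independent families are linearly independent.

Finally, let $\Lambda$ be a channel. Its adjoint $\Lambda^\dagger$ is unital and completely positive, so it satisfies the Schwarz inequality $\Lambda^\dagger(X)^*\Lambda^\dagger(X)\preceq\Lambda^\dagger(X^*X)$. Apply this with $X=A$, $X=I-A$ and $X=(I-A)^*$. In either formula, the objective for $(\rho,\sigma)$ at $\Lambda^\dagger(A)$ is at most the objective for $(\Lambda(\rho),\Lambda(\sigma))$ at $A$. Taking minima proves monotonicity. ∎

### A.2 The Rational Inequality (Lemma 2)

We use the following form of Bernstein's inequality [6]. If $h(y)=p(y)/\prod_{j=1}^J(y-a_j)$, where $\deg p\le J$ and no $a_j$ is real, then for real $y$
$$|h'(y)|\le\sup_{\mathbb R}|h|\cdot\sum_{j=1}^J\frac{2|\operatorname{Im}a_j|}{|y-a_j|^2}.\tag{7}$$
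The sharp form in [6] replaces the sum by the larger of its two half-plane parts.

Write $F(x)=f(e^x)$. If $N\ge k$, then $F\le2v$ and the claim is immediate. Assume $N<k$, and put $M=2vk/N$, so that $F\le M$.

**Step 1 (Bound the function from below).** Let $G=2MF/(2M-F)$. Then
$$F\le G\le2\max\{F,0\},\qquad|G|\le2M.$$
The function $h(y)=G(2\ln|y|)$ is rational in $y$, has degree at most $4N$, and is bounded on $\mathbb R\setminus\{0\}$. It therefore has no real pole and no pole at infinity. So (7) applies with $J\le4N$.

**Step 2 (The variation is concentrated near few points).** Let
$$T=S\cup\{-k,k\}\cup\{2\ln|a_j|:j\le J\}.$$
For $y>0$ and $a=e^{i\varphi}$,
$$|y-a|^2=(y-1)^2+4y\sin^2(\varphi/2)\ge2|y-1|\sqrt y\,|\sin\varphi|.$$
By scaling, every nonreal $a$ therefore satisfies
$$\int_0^\infty\frac{|\operatorname{Im}a|}{|y-a|^2}\Big|\ln\frac y{|a|}\Big|\,dy\le\frac12\int_0^\infty\frac{\ln y}{(y-1)\sqrt y}\,dy=\frac{\pi^2}2.$$
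Substitute $x=2\ln y$, and use $\operatorname{dist}(x,T)\le2|\ln(y/|a_j|)|$ in the $j$th term of (7). This gives
$$\int_{\mathbb R}|G'(x)|\operatorname{dist}(x,T)\,dx\le2M\cdot4N\cdot4\cdot\frac{\pi^2}2=32\pi^2vk.\tag{8}$$

**Step 3 (Midpoint rule).** The set $T$ cuts $[-k,k]$ into at most $6N$ intervals. Let $I$ be one of them, with midpoint $c$. Integration by parts on each half gives
$$\int_IG\le|I|\,G(c)+\int_I|G'(x)|\operatorname{dist}(x,T)\,dx.$$
Since $\operatorname{dist}(c,S)\ge|I|/2$, the hypothesis and Step 1 give $|I|\,G(c)\le2v|I|+4vk/N$. Summing over the intervals and using (8),
$$\int_{-k}^kF\le\int_{-k}^kG\le(4+24+32\pi^2)\,vk\le400\,vk.\qquad∎$$

### A.3 Quadratic Amplification (Lemma 5)

Given a tester with error $e^{-a}$ and an integer $1\le r\le e^{\sqrt a}$, take the OR of $r$ ANDs of $r$ runs each. This adds two dimensions and multiplies the number of samples by $r^2$. The false-alarm probability is at most $re^{-ra}$, and the miss probability is at most $(re^{-a})^r$. Both are at most $e^{-a'}$, where $a'=r(a-\sqrt a)$.

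Repeat this stage as long as $a<k$, choosing
$$r=\min\big\{\lfloor e^{\sqrt a}\rfloor,\ \lceil k/(a-\sqrt a)\rceil\big\}.$$
We always have $a'\le2k$. If $r$ is the second value, then $a'\ge k$ and the process stops. If $r$ is the first, then $a\ge100$ gives $a'\ge e^{\sqrt a}\ge a^2$. Two stages of this kind take $a$ to at least $e^a$. Hence there are at most $2J$ stages, and they add at most $4J$ dimensions.

Each stage multiplies the ratio (number of samples)$/a^2$ by $(1-a^{-1/2})^{-2}$. The successive values of $a$ are at least $100,\ 100^2,\ 100^4,\dots$, so the product of these factors is less than $2$. The final number of samples is at most $2(n/a^2)(2k)^2=8nk^2/a^2$, where $a$ is the initial exponent. ∎
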